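\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\lmin}{\lambda_{\min}}

\title{A Short Proof of a Corrected Condition Estimate\\
for Pseudo-Arclength Continuation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the lower bound of Dickson, Kelley, Ipsen and
Kevrekidis for the smallest singular value of the Jacobian $F_x$ in
pseudo-arclength continuation, and we restore a factor that is missing from
their statement.

The bound depends on a nondegeneracy constant $\alpha>0$ and on a bound $\tau$
for the residual of the unit approximate tangent. Both must be valid at the
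point where $F_x$ is evaluated. Under these hypotheses we show that
$\smin(F_x)^2\ge\min\{\alpha,1\}-\tau$. The main step is a single application
of the Cauchy--Schwarz inequality, and the same argument gives the best
possible bound in terms of $\alpha$ and $\tau$. It proves the inequality as
originally stated when $\alpha\ge1$ or $\tau\ge\alpha/(1+\alpha)$. For all
other $\alpha$ and $\tau$ that inequality has counterexamples, but it holds
once the equations are multiplied by a suitable constant.
\end{abstract}

\noindent{\bf Key words.} pseudo-arclength continuation, simple fold, smallest
singular value, bordered matrix, rank-one update

\smallskip
\noindent{\bf AMS subject classifications.} 65H10, 65H20, 65F35, 15A42

\section{Introduction}

A continuation method follows a curve of solutions of $G(u,\lambda)=0$, where
$u\in\R^N$, $\lambda\in\R$ and $G$ takes values in $\R^N$. At a fold the
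Jacobian $G_u$ is singular, and $\lambda$ is no longer a good coordinate on the
curve. Pseudo-arclength continuation \cite{keller} therefore treats
$x=(u,\lambda)$ as the unknown and adds one equation, built from an approximate
tangent. The result is a square system $F(x,s)=0$, and the convergence theory
of Newton's method for this system calls for a bound on $\|F_x^{-1}\|$.

The main theorem of Dickson, Kelley, Ipsen and Kevrekidis
\cite[Theorem 3.2]{dkik} is such a bound, and it covers regular points and
simple folds together. Its conclusion reads
\begin{equation}\label{eq:old}
\smin(F_x)\ge\sqrt{1-\tau\max\{1/\alpha,1\}}.
\end{equation}
Here $\alpha>0$ is a nondegeneracy constant defined through the singular value
decomposition (SVD) of $G_u$, and $\tau$ bounds the residual of the approximate
tangent at $x$. The precise hypotheses and the earlier arguments are recalled
in \S\ref{sec:back}.

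Our main purpose (\S\ref{sec:main}) is to give a simpler proof. The difficult
part of the theorem is to estimate the quadratic form of
$G_uG_u^T+G_\lambda G_\lambda^T$. In \cite{dkik} the test vector is decomposed
along the last left singular vector of $G_u$, which leads to two cases and a
minimization. We decompose the singular vector along the test vector instead.
The estimate then follows from one application of the Cauchy--Schwarz
inequality, with a better constant.

The statement also needs a correction, because \eqref{eq:old} is false in
general. With an exact tangent it asserts $\smin(F_x)\ge1$, however small the
rows of $G_x$ may be. What is true under the same hypotheses is \eqref{eq:old}
with an additional factor $\min\{\alpha,1\}$ under the root. We show
(\S\ref{sec:sharp}) that our proof gives the best possible bound in $\alpha$
and $\tau$. In particular it gives \eqref{eq:old} itself for every pair
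$(\alpha,\tau)$ for which \eqref{eq:old} is valid, namely when $\alpha\ge1$ or
$\tau\ge\alpha/(1+\alpha)$. For the remaining pairs it gives \eqref{eq:old}
after a rescaling of $G$.

We end (\S\ref{sec:ex}) with a small example in which \eqref{eq:old} fails at a
simple fold.

\section{Background}\label{sec:back}

We fix the notation and hypotheses in \S\ref{sec:hyp} and discuss earlier work
in \S\ref{sec:earlier}. Throughout, $N\ge2$ and $\|\cdot\|$ is the Euclidean
norm.

\subsection{The Extended System}\label{sec:hyp}

Given a point $x_0$ on the path and a unit vector $\dot x_0\in\R^{N+1}$, the
extended system and its Jacobian are
\[
F(x,s)=\begin{pmatrix}G(x)\\ \dot x_0^T(x-x_0)-(s-s_0)\end{pmatrix},\qquad
F_x=\begin{pmatrix}G_x\\ \dot x_0^T\end{pmatrix},\qquad
G_x=\begin{pmatrix}G_u&G_\lambda\end{pmatrix}.
\]
Let $\sigma_1\ge\dots\ge\sigma_N$ be the singular values of $G_u$, and let
$u_1,\dots,u_N$ be corresponding orthonormal left singular vectors. As in
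\cite{dkik}, put
\[
\gap\equiv\sigma_{N-1}^2-\sigma_N^2,\qquad
\xi\equiv|u_N^TG_\lambda|+\|(I-u_Nu_N^T)G_\lambda\|.
\]
The hypotheses at a point $x$ are
\begin{equation}\label{eq:alpha}
\max\left\{\sigma_N^2,\ (u_N^TG_\lambda)^2\frac{\gap}{\gap+\xi^2}\right\}
\ge\alpha>0
\end{equation}
and
\begin{equation}\label{eq:tau}
\|G_x\dot x_0\|\le\tau.
\end{equation}
A quotient $0/0$ is read as $0$. The first term in \eqref{eq:alpha} is positive
where $G_u$ is nonsingular. The second is positive at a simple fold, where
$\sigma_{N-1}>\sigma_N=0$ and $u_N^TG_\lambda\ne0$.

In \cite{dkik} the bound \eqref{eq:old} is asserted for all $x$ in the closure
$\bar\Omega$ of an open set, with the further assumptions $\sigma_{N-1}>0$ and
$\tau<\alpha$. For the root to be real one also needs $\tau\le1$. The statement
there does not name the point at which \eqref{eq:tau} is evaluated. Its proof
uses \eqref{eq:tau} at the same point $x$ as $F_x$, and we do likewise.
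Imposing it only at $x_0$ is not enough (\S\ref{sec:far}).

\subsection{Earlier Bounds}\label{sec:earlier}

The proof in \cite{dkik} has two stages, and we keep this outline. The first
stage shows that $\lmin(G_xG_x^T)\ge\alpha$, by way of a theorem on rank-one
updates \cite[Theorem 3.3]{dkik}. The test vectors are divided into two classes
by a threshold. In one class the estimate is reduced to a quadratic polynomial,
which is then minimized. The two resulting bounds are merged and combined with
Weyl's monotonicity theorem.

Ipsen and Nadler \cite{ipsennadler} later sharpened this stage by a reduction
to an eigenvalue problem of order two. In our notation, with $y=G_\lambda$,
their bound is
\begin{equation}\label{eq:in}
\lmin(G_xG_x^T)\ge\sigma_N^2+\frac12\left(\gap+\|y\|^2-
\sqrt{(\gap+\|y\|^2)^2-4\,\gap\,(u_N^Ty)^2}\right).
\end{equation}
Lemma~\ref{lem} below can be deduced from \eqref{eq:in}, so we do not claim the
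inequality in it as new. Our contribution to this stage is the direct proof,
which needs neither the reduction nor the solution of the reduced problem.

The second stage accounts for the last row of $F_x$. In \cite{dkik} one writes
$D^{-1}F_xF_x^T=I+E$, where $D=\diag(G_xG_x^T,1)$ and
$\|E\|\le\tau\max\{1/\alpha,1\}$. If $\|E\|<1$ then
$(F_xF_x^T)^{-1}=(I+E)^{-1}D^{-1}$. The last line of that proof omits the
factor $\|D^{-1}\|\le1/\min\{\alpha,1\}$, and this causes the error in
\eqref{eq:old}. We replace this stage by the standard expansion of a block
quadratic form. The inequality that results is a case of a perturbation bound
of Li and Li \cite{lili}; see also \cite[\S3.2]{chretien}.

Recent treatments of the bordered Jacobian appear in \cite[\S4.4]{musin}, for
an exact tangent, and in \cite[Lemma 4.13]{borisevich}, which allows a
perturbation. Both start from a lower bound on the singular values of $G_x$,
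and so concern only the second stage. None of the results in this subsection is
used in our proofs.

\section{Conditioning of $F_x$}\label{sec:main}

We state the bound here, establish an auxiliary inequality in
\S\ref{sec:lemma}, and complete the proof in \S\ref{sec:proof}. Define
\[
\mu(\alpha,\tau)\equiv\min_{p^2+q^2=1}\left(\alpha p^2-2\tau pq+q^2\right).
\]

\begin{theorem}\label{main}
Let $G$ be differentiable at $x$, let $\|\dot x_0\|=1$, and assume that
\eqref{eq:alpha} and \eqref{eq:tau} hold at $x$. Then, at $x$,
\begin{equation}\label{eq:new}
\smin(F_x)^2\ \ge\ \mu(\alpha,\tau)\ \ge\ \min\{\alpha,1\}-\tau.
\end{equation}
In particular, if these hypotheses hold throughout a set $\bar\Omega$, then so
does \eqref{eq:new}.
\end{theorem}

For comparison with \eqref{eq:old}, observe that
\[
\min\{\alpha,1\}-\tau=\min\{\alpha,1\}\,\bigl(1-\tau\max\{1/\alpha,1\}\bigr).
\]

\subsection{Lower Bound for the Singular Values of $G_x$}\label{sec:lemma}

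If a unit vector $w$ is far from $\pm u_N$, then $G_u^Tw$ is large. If it is
close, then $|G_\lambda^Tw|$ is close to $|G_\lambda^Tu_N|$. The
Cauchy--Schwarz inequality handles both situations at once.

\begin{lemma}\label{lem}
For every unit vector $w\in\R^N$,
\[
\|G_x^Tw\|^2\ge\sigma_N^2+(u_N^TG_\lambda)^2\frac{\gap}{\gap+\|G_\lambda\|^2}.
\]
\end{lemma}

\begin{proof}
Put $y=G_\lambda$ and $c=u_N^Tw$, and write $u_N=cw+d$, so that
$\|d\|^2=1-c^2$. The SVD gives
$\|G_u^Tw\|^2=\sum_i\sigma_i^2(u_i^Tw)^2\ge\sigma_N^2c^2+\sigma_{N-1}^2(1-c^2)$.
Hence
\begin{equation}\label{eq:svd}
\|G_x^Tw\|^2\ge\sigma_N^2+\gap\,\|d\|^2+(y^Tw)^2.
\end{equation}
Since $|c|\le1$, we have $|y^Tu_N|\le\|y\|\,\|d\|+|y^Tw|$. Multiply this by
$\sqrt{\gap}$ and apply the Cauchy--Schwarz inequality to get
\[
\gap\,(y^Tu_N)^2\le\bigl(\|y\|^2+\gap\bigr)
\bigl(\gap\,\|d\|^2+(y^Tw)^2\bigr).
\]
The last factor is the sum of the last two terms in \eqref{eq:svd}, and the
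lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{sec:proof}

The triangle inequality gives $\|G_\lambda\|\le\xi$. So Lemma~\ref{lem} and
\eqref{eq:alpha} imply $\|G_x^Tv\|^2\ge\alpha\|v\|^2$ for all $v\in\R^N$. For a
unit vector $z=(v^T,t)^T\in\R^{N+1}$ we have $F_x^Tz=G_x^Tv+t\dot x_0$, and by
\eqref{eq:tau},
\[
\|F_x^Tz\|^2=\|G_x^Tv\|^2+2t\,v^TG_x\dot x_0+t^2
\ge\alpha\|v\|^2-2\tau\|v\|\,|t|+t^2\ge\mu(\alpha,\tau).
\]
Because $F_x$ is square, this is the first inequality in \eqref{eq:new}. The
second holds because $p^2+q^2=1$ implies $\alpha p^2+q^2\ge\min\{\alpha,1\}$
and $2pq\le1$. \qed

\section{Sharpness and Scaling}\label{sec:sharp}

The proof of the estimate is now complete. This section shows that it cannot be
improved, and determines what remains of \eqref{eq:old}. By definition
$\mu(\alpha,\tau)$ is the smallest eigenvalue of
\[
M\equiv\begin{pmatrix}\alpha&-\tau\\-\tau&1\end{pmatrix},
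\qquad\text{so}\qquad
\mu(\alpha,\tau)=\frac{1+\alpha-\sqrt{(1-\alpha)^2+4\tau^2}}{2}.
\]
It is positive exactly when $\tau^2<\alpha$. In that case Theorem~\ref{main}
shows that $F_x$ is nonsingular, with
$\|F_x^{-1}\|\le\mu(\alpha,\tau)^{-1/2}$.

\begin{theorem}\label{sharp}
Let $N\ge2$, $\alpha>0$ and $0\le\tau\le\sqrt\alpha$. There are a linear map
$G$ with $\sigma_{N-1}>0$ and a unit vector $\dot x_0$ such that
\eqref{eq:alpha} and \eqref{eq:tau} hold at every point, and
$\smin(F_x)^2=\mu(\alpha,\tau)$.
\end{theorem}

\begin{proof}
Take $x_0=0$ and
\[
G(u,\lambda)=\sqrt\alpha\,\diag(2,\dots,2,1)\,u,\qquad
\dot x_0=\Bigl(0,\dots,0,\,-\tau/\sqrt\alpha,\,\sqrt{1-\tau^2/\alpha}\Bigr)^T.
\]
Then $\sigma_N^2=\alpha$, $\|G_x\dot x_0\|=\tau$ and
$F_xF_x^T=\diag(4\alpha I_{N-1},M)$. The smallest eigenvalue of this matrix is
$\mu(\alpha,\tau)$, because $\mu(\alpha,\tau)\le\alpha$.
\end{proof}

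For $\tau=\sqrt\alpha$ the matrix $F_x$ in this proof is singular. Hence no
positive lower bound exists when $\tau\ge\sqrt\alpha$.

\begin{corollary}\label{range}
Let $0\le\tau<\alpha$ and $\tau\le1$. If $\alpha\ge1$ or
$\tau\ge\alpha/(1+\alpha)$, then the hypotheses of Theorem~\ref{main} imply
\eqref{eq:old}. Otherwise the example in Theorem~\ref{sharp} violates
\eqref{eq:old}.
\end{corollary}

\begin{proof}
For $\alpha\ge1$, \eqref{eq:old} is contained in \eqref{eq:new}. Let
$\alpha<1$. Then $\tau<\sqrt\alpha$, so by Theorems~\ref{main} and~\ref{sharp}
we need only decide when $\mu(\alpha,\tau)\ge1-\tau/\alpha$, that is, when
\[
M-(1-\tau/\alpha)I=
\begin{pmatrix}\alpha-1+\tau/\alpha&-\tau\\-\tau&\tau/\alpha\end{pmatrix}
\]
is positive semi-definite. For $\tau=0$ it is not. For $\tau>0$ the last
diagonal entry is positive, so the condition is that the determinant
$\tau(1-\alpha)\bigl(\tau(1+\alpha)-\alpha\bigr)/\alpha^2$ be non-negative.
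This means $\tau\ge\alpha/(1+\alpha)$.
\end{proof}

Multiplying $G$ by a nonzero constant changes neither the solution path nor the
Newton iterates for $F$. With the right constant, the bound in \eqref{eq:old}
holds for every $\alpha$.

\begin{corollary}\label{scale}
Under the hypotheses of Theorem~\ref{main}, put $m=\min\{\alpha,1\}$, and let
$\hat F$ be the extended system for $G/\sqrt m$. Then
\[
\smin(\hat F_x)^2\ge1-\tau/\sqrt m\ge1-\tau\max\{1/\alpha,1\}.
\]
\end{corollary}

\begin{proof}
The map $G/\sqrt m$ satisfies \eqref{eq:alpha} and \eqref{eq:tau} with the
constants $\alpha/m\ge1$ and $\tau/\sqrt m$. Apply Theorem~\ref{main}, and use
$1/\sqrt m\le1/m=\max\{1/\alpha,1\}$.
\end{proof}

\section{Example: Folds on a Circle}\label{sec:ex}

The extremal problems of \S\ref{sec:sharp} are linear and have no folds. For a
problem that has them, let $N=2$, write $u=(a,b)^T$, and take
\[
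G(u,\lambda)=\begin{pmatrix}a\\(b^2+\lambda^2-1)/4\end{pmatrix}.
\]
The solution path is the unit circle in the plane $a=0$. At $x_0=(0,0,1)^T$ it
has a simple fold, with unit tangent $\dot x_0=(0,1,0)^T$. At a general point,
\[
F_x=\begin{pmatrix}1&0&0\\0&b/2&\lambda/2\\0&1&0\end{pmatrix},\qquad
\|G_x\dot x_0\|=|b|/2.
\]
For $b^2+\lambda^2\le2$ we have $\sigma_1=1$, $\sigma_2=|b|/2$ and
$\xi=|u_2^TG_\lambda|=|\lambda|/2$. The left side of \eqref{eq:alpha} is then
\begin{equation}\label{eq:ex}
\max\left\{\frac{b^2}{4},\
\frac{\lambda^2}{4}\,\frac{4-b^2}{4-b^2+\lambda^2}\right\}
\ge\max\left\{\frac{b^2}{4},\frac{\lambda^2}{8}\right\}.
\end{equation}

\subsection{Simple Fold at $\lambda=1$}

At $x_0$ the hypotheses hold with $\alpha=1/5$ and $\tau=0$, and
$\smin(F_x)=1/2$. Theorem~\ref{main} gives the lower bound
$1/\sqrt5\approx0.447$, whereas \eqref{eq:old} would give $1$.

The failure persists if the hypotheses are required on a neighborhood. On the
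box $|a|,|b|,|\lambda-1|\le1/10$ they hold with $\alpha=1/10$ and $\tau=1/20$,
by \eqref{eq:ex}. Then \eqref{eq:old} would give $1/\sqrt2$, which still
exceeds the true value at $x_0$.

\subsection{The Residual Away from $x_0$}\label{sec:far}

Let $\bar\Omega$ be the set where $1/2\le b^2+\lambda^2\le2$. The right side of
\eqref{eq:ex} is at least $(b^2+\lambda^2)/12$, so \eqref{eq:alpha} holds on
$\bar\Omega$ with $\alpha=1/24$. The residual $G_x\dot x_0$ vanishes at $x_0$.
Nevertheless $F_x$ is singular at the solution $(0,1,0)^T\in\bar\Omega$. A
bound on the residual at $x_0$ alone therefore gives no positive lower bound on
all of $\bar\Omega$.

\end{document}
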